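# BOX-CONSTRAINED OPTIMAL CONTROL OF THE MULTIDIMENSIONAL WAVE EQUATION ENCODES LINEAR PROGRAMS, WITH CONSEQUENCES FOR PARALLEL-IN-TIME SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-in-time (PinT) solvers for the optimal control of wave equations aim at iteration counts that depend neither on the mesh nor on the regularization parameter $\gamma$. We identify an obstruction that appears once the control is subject to constant bounds. On the unit cube in two or more space dimensions, any linear program in feasibility form, with integer data and a solution with entries in $[0,1]$, can be encoded in a smooth source and a smooth target. If $\gamma$ and the mesh step sizes are polynomially small in the unary size of the program and the tolerance, then explicit averages of the optimal adjoint state solve the program to that tolerance. Consequently, unless EXP = PSPACE, no solver for this control problem has parallel time polylogarithmic in the input size, $1/\gamma$, and the inverse tolerance. The same holds for the number of exact Newton steps. We also prove an unconditional lower bound, in every dimension, for consistent splitting iterations whose linear steps do not depend on the data. As the time step tends to zero with $\gamma$ fixed, it determines their best possible convergence factor, which is $1-\Theta(\sqrt\gamma)$. The factor is attained by a Jacobian whose regularization parameter is of order $\sqrt\gamma$.

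**Key words.** optimal control, wave equation, control constraints, parallel-in-time (PinT), geometric optics, linear programming, lower bounds

**AMS subject classifications.** 49M41, 65K10, 65Y05, 68Q17

## 1. Introduction.

Diagonalization in time has become a standard way to parallelize evolutionary PDEs and their optimality systems [2, 8, 19]. For the optimal control of waves, much effort has gone into making such all-at-once solvers insensitive to the discretization and regularization parameters [12, 16, 18, 23]. Most of this work concerns unconstrained controls. Here we ask how much of that robustness can survive when the control is bounded.

Let $\Omega=(0,1)^d$, $Q=\Omega\times(0,T)$, and $\Box=\partial_t^2-\Delta$. We study

$$\min_{0\le u\le 1}\quad \frac12\|y-g\|_{L^2(Q)}^2+\frac\gamma2\|u\|_{L^2(Q)}^2, \tag{1.1a}$$

subject to

$$\Box y=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_t(\cdot,0)=0. \tag{1.1b}$$

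With $\Pi$ the pointwise projection onto $[0,1]$, the optimum is characterized by (1.1b) and

$$\Box p=g-y,\qquad p|_{\partial\Omega}=0,\qquad p(\cdot,T)=p_t(\cdot,T)=0,\qquad u=\Pi(p/\gamma). \tag{1.2}$$

The usual solvers are semismooth Newton methods [15], whose mesh independence theory is local and keeps $\gamma$ fixed [11], and splitting methods such as ADMM; see [22] for the parabolic case.

Wu and Liu [23] observed that the active set in a Newton system destroys the structure behind their block-circulant preconditioner. They therefore alternated a pointwise complementarity step with a quasi-Newton step whose Jacobian is fixed. In their experiments this took five to seven iterations for all meshes and for $10^{-10}\le\gamma\le10^{-2}$. They asked for a principle for choosing the scaling and the Jacobian so that convergence is rapid and robust. Behind this lies a broader question: does (1.1) admit a parameter-robust PinT solver of any kind?

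We address both questions for the implicit leap-frog scheme used in [16, 23].

1. **Encoding (Theorem 3.1).** Let $d\ge2$. Every linear feasibility problem with integer data and a solution in the unit cube can be encoded in smooth data $f,g$. For polynomially small $\gamma$ and mesh step sizes, an approximate solution can be read off the optimal adjoint state.
2. **No robust parallel solver (Theorem 4.1 and Corollary 4.3).** Let $d\ge2$ and assume EXP $\ne$ PSPACE. Then neither the parallel time nor the number of exact Newton steps can be polylogarithmic in the input size, $1/\gamma$, and the inverse tolerance.
3. **The best splitting iteration (Theorem 5.1).** Let $d\ge1$ and let the time step be small relative to $\gamma$ and the tolerance $\varepsilon$. Then every consistent splitting iteration with data-independent linear steps needs at least of order $\gamma^{-1/2}\log(1/\varepsilon)$ steps in the worst case. The Peaceman–Rachford iteration attains the convergence factor in this bound.

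General linear programs have long been known to be hard to parallelize [6], even approximately [14]. Those results allow an arbitrary constraint matrix. In (1.1) the operator has constant coefficients, the bounds are constants, control and observation act everywhere, and there is no state constraint. Our main contribution is to show that the two functions $f$ and $g$ nevertheless suffice. Each unknown is carried by a narrow beam, and the control bounds impose an equation or inequality where three beams cross. The construction uses multiphase geometric optics (see, e.g., [13]). Its layout is in the spirit of the universality theorem of De Loera and Onn [5] for three-way transportation problems.

Classical lower bounds for first-order and splitting methods [4, 21] choose an unfavorable operator and restrict how the method may use it. In Theorem 5.1 the operator is given, and the method may use arbitrary dense matrices built from it. The proof adapts the symmetrization argument of Minsky and Papert [20] to random active sets. The matching upper bound is known [9, 17].

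Section 2 recalls the scheme and proves two estimates for it. Section 3 contains the encoding, and section 4 applies it to parallel solvers. Splitting iterations are treated in section 5, and section 6 concludes. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $T$.

## 2. The all-at-once scheme.

Let $\tau=T/N_t$, $h=1/(N_x+1)$, and $G=I-\frac{\tau^2}{2}\Delta_h$, where $\Delta_h$ is the central difference Dirichlet Laplacian. States $y=(Y_1,\dots,Y_{N_t})$ live at the times $t_1,\dots,t_{N_t}$. Sources, controls, and adjoint states live at $t_0,\dots,t_{N_t-1}$. Put

$$(Ly)_n=\tau^{-2}(GY_{n+1}-2Y_n+GY_{n-1}),\qquad 0\le n<N_t,\qquad Y_0=Y_{-1}=0.$$

Let $\hat I$ halve the block at $t_0$, and let $\check I$ halve the block at $t_{N_t}$. We use the inner products $\tau h^du^{\mathsf T}\hat Iu'$ for controls and $\tau h^dy^{\mathsf T}\check Iy'$ for states. Both are written $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$, and $|\cdot|_h$ is the discrete $L^2(\Omega)$ norm. Smooth functions are identified with their grid values.

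The solution operator and its adjoint are $S=L^{-1}\hat I$ and $S^*=L^{-\mathsf T}\check I$. The scheme of [16, 23] is the optimality system of

$$\min_{0\le u\le1}\ \frac12\|S(f+u)-g\|^2+\frac\gamma2\|u\|^2, \tag{2.1}$$

namely

$$y=S(f+u),\qquad p=S^*(g-y),\qquad \langle\gamma u-p,u'-u\rangle\ge0\quad\text{for all }0\le u'\le1. \tag{2.2}$$

The inequality is equivalent to $u=\Pi(p/\gamma)$.

**LEMMA 2.1.** *For a source $v$, let $V_j=\tau\sum_{i\le j}(\hat Iv)_i$. Then $\|Sv\|\le T^{3/2}\max_j|V_j|_h$. In particular, $\|S\|\le T^2$, and $\|Sv\|^2\le T^3\tau\|v\|^2$ if $v$ is supported at one time level.*

*Proof.* On an eigenvector of $\Delta_h$, write $G=1/\cos\vartheta$ with $0<\vartheta<\pi/2$. Solving the recurrence and summing by parts gives

$$Y_n=\tau^2\cos\vartheta\sum_{j<n}\frac{\sin((n-j)\vartheta)}{\sin\vartheta}(\hat Iv)_j=\tau\sum_{j<n}\frac{\cos\vartheta\,\cos((n-j-\frac12)\vartheta)}{\cos(\vartheta/2)}V_j .$$

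The last kernel has modulus at most one. Hence $|Y_n|_h\le T\max_j|V_j|_h$, which proves the first claim. By the Cauchy–Schwarz inequality, $|V_j|_h\le\sqrt T\|v\|$ in general, and $|V_j|_h\le\sqrt\tau\|v\|$ for one time level. ∎

**LEMMA 2.2.** *For $w\in C_c^\infty(Q)$,*

$$\|S\Box w-w\|+\|S^*\Box w-w\|\le C(h^2+\tau^2)\|w\|_{C^4}.$$

*Proof.* Extend $w$ by zero. Since $\Box w$ vanishes at $t=0$ and $t=T$, Taylor expansion shows that all entries of $Lw-\hat I\Box w$ and $L^{\mathsf T}w-\check I\Box w$ are bounded by $C(h^2+\tau^2)\|w\|_{C^4}$. Now use $\|S\|=\|S^*\|\le T^2$. ∎

## 3. Encoding linear programs in the control problem.

We consider linear programs in the feasibility form

$$E\xi=b,\qquad \xi\ge0,\qquad \xi\in\mathbb R^m, \tag{3.1}$$

where $E$ and $b$ have integer entries. The *size* $M$ is the number of rows and columns plus $\sum|E_{ij}|+\sum|b_i|$. An *$\eta$-solution* of a system of equations and inequalities is a real vector that violates each of them by at most $\eta$.

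**THEOREM 3.1.** *Let $d\ge2$. For every program* (3.1) *of size $M$ and every $0<\delta\le c/M$, there are explicit functions $f,g,\varphi,\psi_1,\dots,\psi_m\in C_c^\infty(Q)$, built from $E$, $b$, and $\delta$, with the following properties.*

(1) *We have $|f|,|g|,|\varphi|\le1$ and $|\psi_j|\le CM\delta^{-29}$. The derivatives of order $r$ of $f$ and $g$ are bounded by $C_r\delta^{-10r}$.*

(2) *Let $0<\gamma\le\delta^{30}$ and $h,\tau\le\delta^{50}$, and let $p$ be the optimal adjoint state of* (2.1)*. If* (3.1) *has a solution in $[0,1]^m$, then*

$$\xi_j=\langle p+\varphi,\psi_j\rangle,\qquad j=1,\dots,m,$$

*is a $CM^4\delta$-solution of* (3.1).

We have not tried to optimize the exponents. The proof takes four steps.

### 3.1. Step I: Arrange the unknowns on lines.

For a site $a\in\{0,\dots,n\}^3$, let $\ell_i(a)$ be the lattice line through $a$ in the $i$th coordinate direction. A *line system* has one unknown $z_\ell$ for each line. Its constraints are indexed by a set $\mathcal L$ of pairs $(a,I)$ with $I\subset\{1,2,3\}$. The constraint $(a,I)$ is either

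$$\sum_{i\in I}z_{\ell_i(a)}=b_{a,I}\qquad\text{or}\qquad\sum_{i\in I}z_{\ell_i(a)}\le b_{a,I},\qquad b_{a,I}\in\{0,1\}. \tag{3.2}$$

At every site we include the trivial equation $(a,\emptyset)$ with $b_{a,\emptyset}=0$.

**LEMMA 3.2.** *From* (3.1) *one can construct a line system with $n\le CM$, and lines $\ell^1,\dots,\ell^m$, such that the following hold.*

(1) *If* (3.1) *has a solution in $[0,1]^m$, then the line system has a solution with all $|z_\ell|\le1$.*

(2) *If $z$ is an $\eta$-solution of the line system, then $\xi_j=Mz_{\ell^j}$ is a $CM^2\eta$-solution of* (3.1).

*Proof.* We first pass to a system in unknowns $s_1,\dots,s_n$ of the form

$$s_1=1,\qquad s_j\ge0\ \text{ for all }j,\qquad s_i+s_j=s_l\ \text{ for certain triples }(i,j,l). \tag{3.3}$$

Introduce unknowns for the numbers $\xi_j/M$, an unknown $e$ for $1/M$, and an unknown $o$ with $o+o=o$. Require that the sum of $M$ copies of $e$ equal $s_1$. After moving negative terms across, each row of $E(\xi/M)=be$ also equates two sums of at most $M$ unknowns, with repetitions. Compute each sum by a chain of partial sums starting from $o$, and equate two totals $s,s'$ by $s+o=s'$.

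This uses $n\le CM$ unknowns. A solution of (3.1) in $[0,1]^m$ gives a solution of (3.3) in $[0,1]^n$. Conversely, in an $\eta$-solution of (3.3) each chain accumulates an error of at most $CM\eta$. Thus $|Me-1|\le CM\eta$, and multiplication by $M$ yields a $CM^2\eta$-solution of (3.1).

We now impose the following line constraints, with directions counted modulo 3.

- At each site whose only zero coordinate is $a_i$, require $z_{\ell_i(a)}+z_{\ell_{i+2}(a)}=0$.
- At $a=(j,j,j)$ with $j\ge1$, require $z_{\ell_1(a)}+z_{\ell_2(a)}=0$, $z_{\ell_2(a)}+z_{\ell_3(a)}=0$, and $z_{\ell_2(a)}\le0$. At $a=(1,1,1)$, also require $z_{\ell_1(a)}=1$.
- For each triple $(i,j,l)$ in (3.3), require that the three unknowns at the site $(j,i,l)$ sum to zero.

Given a solution of (3.3), assign the values $s_{a_2},-s_{a_3},s_{a_1}$ to the lines $\ell_1(a),\ell_2(a),\ell_3(a)$ through each site with positive coordinates. In the first rule, the line $\ell_{i+2}(a)$ depends only on $i$ and $a_{i+1}$. So does the value on $\ell_i(a)$, and we give $\ell_{i+2}(a)$ the opposite value. All other lines get zero. This proves (1).

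Given an $\eta$-solution $z$, put $s_j=z_{\ell_1(j,j,j)}$. By the first two rules, the lines through any site with positive coordinates carry $s_{a_2},-s_{a_3},s_{a_1}$ up to errors $2\eta,3\eta,4\eta$. Hence $s$ is a $10\eta$-solution of (3.3), and (2) follows. ∎

### 3.2. Step II: Construct the data.

We use a beam width $\rho$, a frequency $k$, and an amplitude $\mu$, given by

$$\rho=\delta^2,\qquad k=\delta^{-10},\qquad \mu=\delta^{23}.$$

In the variables $(t,x_1,x_2)$, take the three characteristic directions

$$e_1=(1,1,0),\qquad e_2=(1,-1,0),\qquad e_3=(1,0,1).$$

They form a basis, so we may define coordinates $X$ by

$$(t,x_1,x_2)=(T/2,1/2,1/2)+\rho\,(X_1e_1+X_2e_2+X_3e_3).$$

The derivative along $e_i$ is $D_i=\rho^{-1}\partial_{X_i}$. With $\omega=(1,\sqrt2,\sqrt3)$, define the phases

$$\theta_1=k\omega_1(t-x_1),\qquad\theta_2=k\omega_2(t+x_1),\qquad\theta_3=k\omega_3(t-x_2).$$

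For an amplitude $A(x,t)$ and a smooth profile $F$ that is $2\pi$-periodic in each of its three arguments, the chain rule gives

$$\Box\big(AF(\theta)\big)=k^2A\,(\mathcal QF)(\theta)+2k\sum_i\omega_i(D_iA)\,(\partial_iF)(\theta)+(\Box A)F(\theta), \tag{3.4}$$

where

$$\mathcal Q=2\big(2\sqrt2\,\partial_1\partial_2+\sqrt3\,\partial_1\partial_3+\sqrt6\,\partial_2\partial_3\big).$$

Note that $\mathcal Q$ annihilates every profile that depends on a single phase.

Call $F$ *mixed* if its Fourier series contains only modes $\nu\in\mathbb Z^3$ with at least two nonzero entries. For such $\nu$, the number $2\sqrt2\nu_1\nu_2+\sqrt3\nu_1\nu_3+\sqrt6\nu_2\nu_3$ is a nonzero algebraic integer in $\mathbb Q(\sqrt2,\sqrt3)$. The product of its four conjugates is a nonzero integer, so its modulus is at least $c|\nu|^{-6}$. In the same way, $|\omega\cdot\nu|\ge c|\nu|^{-3}$ for all $\nu\ne0$. Dividing Fourier coefficients therefore gives two facts.

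- **(F1)** If $F$ is mixed, then $F=\mathcal QZ$ for a smooth mixed profile $Z$.
- **(F2)** If $F$ has mean zero, then $F(\theta)=k^{-1}\partial_t[\widetilde F(\theta)]$ for a smooth profile $\widetilde F$.

Only finitely many profiles occur below, and none depends on $n$ or $\delta$.

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\sigma_j(s)=\sigma(2^js)$, so that $\sigma_j=1$ on the support of $\sigma_{j+1}$. Let $\sigma_j^\circ$ be the $2\pi$-periodization of $\sigma_j$. For $j=4,5$ define

$$\chi^{(j)}_{a,I}=\prod_{i=1}^3\sigma_j(X_i-a_i)\ \prod_{i\in I}\sigma_j^\circ(\theta_i)\ \prod_{i\notin I}\sigma_j^\circ(\theta_i-\pi).$$

These cutoffs have disjoint supports for distinct pairs $(a,I)$, and $\chi^{(4)}_{a,I}=1$ on the support of $\chi^{(5)}_{a,I}$.

Fix also two smooth cutoffs with values in $[0,1]$. The first, $\zeta_0(t,x_1,x_2)$, has compact support in $(0,T)\times(0,1)^2$ and equals one near the center. The second, $\zeta_1(x_3,\dots,x_d)\not\equiv0$, has compact support in $(0,1)^{d-2}$; for $d=2$ we set $\zeta_1=1$. Let $\zeta=\zeta_0\zeta_1$. Since $\delta\le c/M$, we have $\zeta_0=1$ for $X\in[-1,n+1]^3$.

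With $\kappa_{a,I}=\frac12\zeta_1\chi^{(5)}_{a,I}$, the data are

$$f=-\sum_{\substack{(a,I)\in\mathcal L\\ \text{equation}}}\kappa_{a,I},\qquad \varphi=\mu\zeta\Big(3+\sum_{(a,I)\in\mathcal L}(b_{a,I}-3)\chi^{(4)}_{a,I}\Big),\qquad g=-\Box\varphi. \tag{3.5}$$

Thus $-\frac12\le f\le0$, $|\varphi|\le3\mu$, and $|g|\le C\mu k^2=C\delta^3$. Each derivative costs at most a constant times $k$. This proves the bounds on $f$, $g$, and $\varphi$ in Theorem 3.1.

The total source $f+u$ ranges over

$$\mathcal V=\{v:\ f\le v\le f+1\},$$

and $0\in\mathcal V$. For every pair $(a,I)$ define the test source

$$v_{a,I}=\kappa_{a,I}-\kappa_{a,\emptyset}.$$

Then $v_{a,I}\in\mathcal V$. If $(a,I)$ is an equation of $\mathcal L$, then also $-v_{a,I}\in\mathcal V$.

Every smooth function to which we apply Lemma 2.2 or a quadrature estimate below has derivatives of order $r\le4$ bounded by $Ck^r$. As $h,\tau\le\delta^{50}$, the errors in Lemma 2.2 are $O(\delta^{60})$. Discrete inner products of such functions, and the partial sums in Lemma 2.1, differ from the corresponding integrals by $O((h+\tau)k)=O(\delta^{40})$.

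### 3.3. Step III: Estimate the waves.

The first lemma turns a solution of the line system into a family of beams that lies below $\varphi$ and is cheap to generate.

**LEMMA 3.3.** *If the line system has a solution with all $|z_\ell|\le1$, then*

$$\langle\varphi,v\rangle\ge-Cn\delta^{15}\|Sv\|-C\delta^{40}\qquad\text{for all }v\in\mathcal V.$$

*Proof.* For $\ell=\ell_i(a)$, let

$$W_\ell=\sigma_3^\circ(\theta_i)\prod_{l\ne i}\sigma_3(X_l-a_l).$$

Put $W=\sum_\ell z_\ell W_\ell$ and $w=\mu\zeta W$. Parallel beams have disjoint supports, so $|W|\le3$. On the support of $\chi^{(4)}_{a,I}$ we have $W=\sum_{i\in I}z_{\ell_i(a)}$. Therefore

$$\varphi-w=\mu\zeta\Big[\Big(1-\sum_{\mathcal L}\chi^{(4)}_{a,I}\Big)(3-W)+\sum_{\mathcal L}\chi^{(4)}_{a,I}\,(b_{a,I}-W)\Big]\ge0,$$

with equality wherever $f<0$. Wherever $f=0$, we have $v\ge0$. Hence $(\varphi-w)v\ge0$ at every grid point, and Lemma 2.2 gives

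$$\langle\varphi,v\rangle\ge\langle w,v\rangle\ge\langle\Box w,Sv\rangle-C\delta^{40}.$$

Write $w=\sum_iA_i\sigma_3^\circ(\theta_i)$. The transversal cutoffs in $A_i$ do not depend on $X_i$, so $|D_iA_i|\le C\mu$. Also $|\Box A_i|\le C\mu\rho^{-2}\le C\mu k$. By (3.4), $|\Box w|\le C\mu k$. The support of $w$ has measure at most $Cn^2\rho^2$, and so

$$\|\Box w\|\le C\mu kn\rho+C\delta^{20}\le Cn\delta^{15}.\qquad∎$$

The second lemma shows that certain combinations of test sources radiate very little.

**LEMMA 3.4.** *For all $(a,I)$, and for all sites $a,a'$ on a common line of direction $i$,*

$$\Big\|S\Big(v_{a,I}-\sum_{l\in I}v_{a,\{l\}}\Big)\Big\|\le C\delta^{15},\qquad \|S(v_{a,\{i\}}-v_{a',\{i\}})\|\le C\sqrt n\,\delta^{15}. \tag{3.6}$$

*Moreover, there is a constant $c_0>0$ such that*

$$\langle\varphi,v_{a,I}\rangle=c_0\delta^{29}b_{a,I}+O(\delta^{37})\qquad\text{for all }(a,I)\in\mathcal L. \tag{3.7}$$

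*Proof.* Let $F$ have mean zero and $A\in C_c^\infty(Q)$. By (F2), an integration by parts in time, and Lemma 2.1,

$$\|S(AF(\theta))\|\le Ck^{-1}\big(\|A\|_\infty+\|\partial_tA\|_\infty\big)+C\delta^{40} \tag{3.8}$$

for the amplitudes and profiles used here.

Write $\kappa_{a,I}=A_aF_I(\theta)$, where $A_a=\frac12\zeta_1\prod_i\sigma_5(X_i-a_i)$. The derivatives of order $r$ of $A_a$ are $O(\rho^{-r})$. Let $\beta>0$ be the mean of $\sigma_5^\circ$, and let $R$ be the periodic function of mean zero with

$$R'(s)=\beta^2\big(\sigma_5^\circ(s)-\sigma_5^\circ(s-\pi)\big).$$

Split each of the three factors of $F_I$ into its mean and the remainder. This gives

$$F_I-F_\emptyset=\sum_{i\in I}R'(\theta_i)+N_I(\theta),\qquad N_I\text{ mixed}. \tag{3.9}$$

*Mixed terms.* By (F1), write $N_I=\mathcal QZ$. Formula (3.4) gives

$$\Box(k^{-2}A_aZ)=A_aN_I+2k^{-1}\sum_i\omega_i(D_iA_a)\,\partial_iZ+k^{-2}(\Box A_a)Z.$$

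The profiles $Z$ and $\partial_iZ$ have mean zero. Lemma 2.2 and (3.8) therefore yield

$$\|S(A_aN_I)\|\le Ck^{-2}+Ck^{-2}\rho^{-2}+Ck^{-3}\rho^{-3}+C\delta^{40}\le C\delta^{16}. \tag{3.10}$$

By (3.9), the first source in (3.6) equals $A_a(N_I-\sum_{l\in I}N_{\{l\}})$. This proves the first estimate.

*Terms with one phase.* For $a,a'$ on a line of direction $i$, let

$$A=\int_{-\infty}^{X_i}(A_a-A_{a'})\,dX_i .$$

The two bumps are translates of each other in $X_i$. Hence $A$ is supported in the tube joining them, whose measure is at most $Cn\rho^3$. Its derivatives of order $r\ge0$ are $O(\rho^{-r})$, and $\rho D_iA=A_a-A_{a'}$. By (3.4),

$$\Box\Big(\frac{\rho}{2k\omega_i}AR(\theta_i)\Big)=(A_a-A_{a'})R'(\theta_i)+\frac{\rho}{2k\omega_i}(\Box A)R(\theta_i).$$

Lemma 2.2 and (3.8) now give

$$\big\|S\big((A_a-A_{a'})R'(\theta_i)\big)\big\|\le C\rho k^{-1}(n\rho^3)^{1/2}+Ck^{-2}\rho^{-2}+C\delta^{20}\le C\sqrt n\,\delta^{15}.$$

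Together with (3.9) and (3.10), this proves the second estimate.

*The pairing with $\varphi$.* We have $\varphi=\mu b_{a,I}\zeta_1$ on the support of $\kappa_{a,I}$, and $\varphi=0$ on that of $\kappa_{a,\emptyset}$. The mean of $F_I$ is $\beta^3$. Applying (F2) to $F_I-\beta^3$ gives

$$\int_Q\zeta_1A_aF_I(\theta)=\beta^3\int_Q\zeta_1A_a+O(k^{-1}\rho^2)=c_0\rho^3+O(k^{-1}\rho^2),$$

where $c_0>0$ is independent of $a$, $I$, and $\delta$. Multiplying by $\mu b_{a,I}$ proves (3.7). ∎

The product of the small quantities in Lemma 3.3 and (3.6) is of order $\delta^{30}$, whereas the signal in (3.7) is of order $\delta^{29}$. This gain comes from the geometry. The beams are switched on over a distance of order one, while all constraints lie within a distance of order $n\rho$ of each other.

### 3.4. Step IV: Recover the solution.

*Proof of Theorem* 3.1. Let $(u,y,p)$ solve (2.2), and put $v=f+u$ and $q=-S^*y$. Since $g=-\Box\varphi$, Lemma 2.2 gives

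$$\|p+\varphi-q\|\le C\delta^{40}. \tag{3.11}$$

Admissible controls are bounded by one, and $\gamma\le\delta^{30}$. Thus the variational inequality in (2.2) implies

$$\langle\varphi-q,v'-v\rangle\ge-C\delta^{30}\qquad\text{for all }v'\in\mathcal V.$$

Now $\langle q,v\rangle=-\|y\|^2$. By Lemmas 3.2 and 3.3 and Young's inequality,

$$\langle\varphi-q,v'\rangle\ge\|y\|^2+\langle\varphi,v\rangle-C\delta^{30}\ge\tfrac12\|y\|^2-Cn^2\delta^{30}\qquad\text{for all }v'\in\mathcal V. \tag{3.12}$$

Taking $v'=0$ shows that $\|y\|\le Cn\delta^{15}$.

Define

$$Z_{a,I}=\frac{\langle q,v_{a,I}\rangle}{c_0\delta^{29}}=-\frac{\langle y,Sv_{a,I}\rangle}{c_0\delta^{29}} .$$

For $(a,I)\in\mathcal L$, take $v'=v_{a,I}$ in (3.12) and use (3.7). This gives

$$Z_{a,I}\le b_{a,I}+Cn^2\delta.$$

If $(a,I)$ is an equation, then $v'=-v_{a,I}$ is admissible too, and so $|Z_{a,I}-b_{a,I}|\le Cn^2\delta$.

By (3.6) and the bound on $\|y\|$,

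$$\Big|Z_{a,I}-\sum_{i\in I}Z_{a,\{i\}}\Big|\le Cn\delta,\qquad |Z_{a,\{i\}}-Z_{a',\{i\}}|\le Cn^{3/2}\delta\quad\text{if }\ell_i(a)=\ell_i(a').$$

On each line $\ell$, of direction $i$ say, choose one site $a$ and set $v_\ell=v_{a,\{i\}}$ and $z_\ell=Z_{a,\{i\}}$. The preceding estimates show that $z$ is a $Cn^2\delta$-solution of the line system.

Finally, let

$$\psi_j=\frac{M\,v_{\ell^j}}{c_0\delta^{29}}.$$

By (3.11), $\langle p+\varphi,\psi_j\rangle=Mz_{\ell^j}+O(M\delta^{11})$. Lemma 3.2(2) and $n\le CM$ complete the proof. ∎

*Remark* 3.1. The theorem also holds for the continuous problem (1.1), with $L^2(Q)$ inner products. The first estimate of Lemma 2.1 then follows from

$$y(t)=\int_0^t\cos\big((t-s)\sqrt{-\Delta}\big)\int_0^sv(r)\,dr\,ds,$$

and all discretization errors disappear. The encoding is thus a property of the PDE problem itself.

## 4. Application to PinT and Newton-type solvers.

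Fix $d$ and a rational $T$. An *instance* of (2.1) consists of $N_x$, $N_t$, rational numbers $\gamma,\varepsilon\in(0,1)$, and rational grid values of $f$ and $g$ bounded by one. A *solver* returns one of the optimal vectors $u$, $y$, $p$ with error at most $\varepsilon$ in norm. Let $\Lambda$ be the largest of the input length, $1/\gamma$, and $1/\varepsilon$.

A parameter-robust PinT solver with enough processors should run in parallel time $(\log\Lambda)^{O(1)}$. We measure parallel time by the depth of uniform Boolean circuits and use three standard facts.

- Polylogarithmic depth can be simulated in polylogarithmic work space [1].
- Nonsingular rational linear systems of input length $N$ can be solved exactly in depth, and hence work space, $O(\log^2N)$ [3].
- Maps can be composed by recomputing intermediate bits when they are needed. The work space is then, up to a constant, the sum of the individual work spaces and the logarithms of the intermediate lengths.

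By the second fact, the problem *without* control bounds has a solver of depth $O(\log^2\Lambda)$ for all $\gamma$. The bounds change this.

**THEOREM 4.1.** *Let $d\ge2$. Suppose that* (2.1) *has a solver with work space $(\log\Lambda)^{O(1)}$, as is the case if it has one with parallel time $(\log\Lambda)^{O(1)}$. Then every problem in* P *can be decided in polylogarithmic space, and* EXP = PSPACE. *This remains true if the solver is only required to work when $h,\tau\le\gamma^{\alpha}$, for any fixed $\alpha>0$.*

We need the hardness of (3.1) with an inverse polynomial gap. Results of this kind are known from refereed games and no-signaling proofs [7, 14]. For completeness we prove the version required here, using the low-degree extension technique of that literature.

A *NAND circuit* with $s$ gates is given by indices $0\le a_t,b_t<t$ for $1\le t\le s$. Its values are $v_0=0$ and $v_t=1-v_{a_t}v_{b_t}$. Deciding whether $v_s=1$ is P-complete under logarithmic-space reductions [10].

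**LEMMA 4.2.** *From a NAND circuit with $s\ge2$ gates one can compute, in space $(\log s)^{O(1)}$, a program* (3.1) *of size $M=\exp(O(\log^2s))$ with the following properties. If $v_s=1$, it has a solution in $[0,1]^m$. If $v_s=0$, it has no $\eta_0$-solution, where $\eta_0=1/(15M^2)$.*

*Proof.* The notation in this proof is local. Let $r=\lceil\log_2(s+1)\rceil$, and identify gate numbers with points of $\{0,1\}^r$. Take a prime $q\in[4rs,8rs]$ and work over the field $\mathbb F_q$. Let $B_t$ be the multilinear polynomial that equals one at $t$ and zero at the other points of $\{0,1\}^r$. Put $V_t=\sum_{j\le t}v_jB_j$.

For $t\ge1$ and $z\in\mathbb F_q^r$, let $\Gamma_{t,z}:\mathbb F_q\to\mathbb F_q^r$ be the curve of degree at most two that takes the values $a_t,b_t,z$ at $0,1,2$. For a univariate polynomial $R$ of degree at most $2r$, set

$$O_{t,z}(R)=R(2)+B_t(z)\big(1-R(0)R(1)\big).$$

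The polynomial $R^*_{t,z}=V_{t-1}\circ\Gamma_{t,z}$ has degree at most $2r$ and satisfies $O_{t,z}(R^*_{t,z})=V_t(z)$.

The program has nonnegative unknowns $\xi_{t,z}(a)$ for $0\le t\le s$ and $a\in\mathbb F_q$, and $\xi'_{t,z}(R)$ for $1\le t\le s$. Its equations are

$$\xi_{0,z}(a)=0\quad(a\ne0),\qquad\qquad \xi_{s,s}(1)=1, \tag{4.1a}$$

$$\xi_{t-1,\Gamma_{t,z}(x)}(a)=\sum_{R:\,R(x)=a}\xi'_{t,z}(R)\qquad(x,a\in\mathbb F_q), \tag{4.1b}$$

$$\xi_{t,z}(a)=\sum_{R:\,O_{t,z}(R)=a}\xi'_{t,z}(R)\qquad(a\in\mathbb F_q). \tag{4.1c}$$

Its size satisfies $sq\le M=O(sq^{3r+2})$, and it can be written down in polylogarithmic space. If $v_s=1$, the indicators of $a=V_t(z)$ and $R=R^*_{t,z}$ solve it.

Suppose that $v_s=0$ and that an $\eta_0$-solution exists. Its positive part satisfies every equation up to

$$\epsilon=2M\eta_0<\frac1{7sq}.$$

For this nonnegative vector, define the mass on wrong values by

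$$m_t=\max_z\sum_{a\ne V_t(z)}\xi_{t,z}(a).$$

Then $m_0\le q\epsilon$. Each $R\ne R^*_{t,z}$ differs from $R^*_{t,z}$ at $q-2r$ points or more. Summing (4.1b) over all $x$ and all $a\ne R^*_{t,z}(x)$ therefore gives

$$(q-2r)\sum_{R\ne R^*_{t,z}}\xi'_{t,z}(R)\le q\,m_{t-1}+q^2\epsilon .$$

By (4.1c), $m_t\le(m_{t-1}+2q\epsilon)/(1-2r/q)$. Since $(1-2r/q)^s\ge\frac12$, we obtain

$$m_s\le2(2s+1)q\epsilon\le6sq\epsilon.$$

But $V_s(s)=0$, so (4.1a) gives $m_s\ge1-\epsilon$. This contradicts $\epsilon<1/(7sq)$. ∎

*Proof of Theorem* 4.1. Given a circuit, form the program of Lemma 4.2. Choose a power of two $\delta=M^{-O(1)}$ so small that Theorem 3.1 applies and $CM^4\delta\le\eta_0/2$. Take $\gamma=\delta^{30}$, and take $N_x,N_t=M^{O(1)}$ such that $h,\tau\le\min\{\delta^{50},\gamma^\alpha\}$.

Choose the cutoffs in section 3.2 to be the standard ones built from $e^{-1/x}$. The grid values of $f,g,\varphi,\psi_j$ can then be computed to any accuracy $M^{-O(1)}$ in space $(\log M)^{O(1)}$. Indeed, each value involves a bounded number of line constraints and elementary functions, and $c_0$ can be obtained by quadrature. By strong convexity, the solution of (2.2) is Lipschitz in $(f,g)$ with constant $C/\gamma$. Thus $O(\log M)$ bits per grid value suffice.

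Run the solver with a sufficiently small $\varepsilon=M^{-O(1)}$, so that $\Lambda=M^{O(1)}$. If it returns $u$ or $y$, obtain $p$ by at most two linear solves. Compute the numbers $\xi_j$ of Theorem 3.1 to accuracy $\eta_0/(2M)$, and test whether the resulting vector is an $\eta_0$-solution.

If $v_s=1$, the test succeeds by Theorem 3.1. If $v_s=0$, it fails by Lemma 4.2. The procedure composes a bounded number of maps, each with work space $(\log M)^{O(1)}=(\log s)^{O(1)}$. Hence all of P lies in polylogarithmic space. Applying this to exponentially padded inputs gives EXP $\subseteq$ PSPACE. ∎

**COROLLARY 4.3.** *Let $d\ge2$ and assume* EXP $\ne$ PSPACE. *Consider an iterative solver that stores $\Lambda^{O(1)}$ bits between steps, and whose initialization and steps are computable in space $(\log\Lambda)^{O(1)}$. Then its worst-case number of steps is not bounded by any polynomial in $\log\Lambda$.*

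*Proof.* Otherwise the composition of its steps would be a solver with work space $(\log\Lambda)^{O(1)}$. ∎

A step in Corollary 4.3 may use pointwise operations, inner products, sorting, and the exact solution of linear systems of size $\Lambda^{O(1)}$ that depend on the current iterate. The corollary therefore covers semismooth Newton, active set, path-following, and interior point methods built from these operations, even with a perfect preconditioner for each Newton system.

## 5. The optimal convergence factor of splitting iterations.

We return to the question of [23] on the choice of scaling and Jacobian. In this section $d\ge1$ is arbitrary, and no complexity assumption is made. Replacing $g$ by $g-Sf$, we take $f=0$. Write $u^*,p^*$ for the optimal control and adjoint state, and put

$$H=S^*S,\qquad\lambda=\|S\|^2,\qquad\varrho=\frac{\sqrt{\gamma+\lambda}-\sqrt\gamma}{\sqrt{\gamma+\lambda}+\sqrt\gamma}.$$

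By Lemmas 2.1 and 2.2, $c\le\lambda\le T^4$ on all sufficiently fine meshes.

A *splitting method with $K$ steps* receives $g$ and an admissible initial control $u_0$. It computes

$$z_j=\mathcal A_j(g,u_0,\dots,u_{j-1}),\quad u_j=\Pi z_j\quad(1\le j\le K),\qquad\hat u=\mathcal A_{K+1}(g,u_0,\dots,u_K). \tag{5.1}$$

The $\mathcal A_j$ are arbitrary affine maps. They may depend on $j,K,h,\tau,\gamma$, but not on the input. The method is *consistent* if $u_0=u^*$ implies $\hat u=u^*$ and

$$z_j=u^*+C_j(p^*-\gamma u^*)$$

for some diagonal matrices $C_j$ with positive diagonal. Its worst-case error reduction is

$$e_K=\sup_{g,\ u_0\ne u^*}\frac{\|\hat u-u^*\|}{\|u_0-u^*\|}.$$

This class contains projected and accelerated gradient methods and ADMM with preset parameters. It also contains the iteration of [23] with any preset sequence of Jacobians, solved exactly, and with the initial state and adjoint computed from $u_0$. Indeed, the complementarity step there amounts to evaluating $\Pi(p/\gamma)$, so that $C_j=\gamma^{-1}I$. Methods whose coefficients adapt to the iterates, for example through line searches, are not included.

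The Peaceman–Rachford iteration [17] with the parameter $\nu=\sqrt{\gamma(\gamma+\lambda)}$ of [9] belongs to the class. It starts from $z_1=u_0+\nu^{-1}(S^*g-(H+\gamma)u_0)$ and reads

$$u_j=\Pi z_j,\qquad(H+\gamma+\nu)\tilde u_j=S^*g+\nu(2u_j-z_j),\qquad z_{j+1}=z_j+2(\tilde u_j-u_j), \tag{5.2}$$

with output $\hat u=u_K$. Its linear step is the unconstrained all-at-once optimality system with a modified source and with $\gamma$ replaced by $\gamma+\nu$. It therefore has exactly the structure for which the preconditioner of [23] was designed.

**THEOREM 5.1.** *Let $\epsilon_\tau=\sqrt{T^3\tau/(4\gamma)}$.*

(1) *Every consistent splitting method satisfies*

$$e_K\ge\frac{\varrho^{K+1}-\epsilon_\tau}{1+\epsilon_\tau}.$$

*In particular, if $\epsilon_\tau\le\varepsilon<1/3$, then $e_K\le\varepsilon$ requires*

$$K+1\ge\frac12\sqrt{\frac\lambda\gamma}\,\log\frac1{3\varepsilon}.$$

(2) *On every mesh, the iteration* (5.2) *satisfies $e_K\le\sqrt{1+\lambda/\gamma}\ \varrho^{K-1}$.*

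*Proof.* (1) We may assume that $e_K$ is finite. Let $\chi$ be a diagonal matrix with entries in $\{0,1\}$, and put

$$u_\chi=\tfrac12\chi\mathbf 1,\qquad p_\chi=\gamma u_\chi-(I-\chi)\mathbf 1,\qquad g_\chi=Su_\chi+(S^*)^{-1}p_\chi .$$

By (2.2), $u_\chi$ is optimal for the target $g_\chi$. On the input $(g_\chi,u_\chi)$, consistency shows that each $z_j$ equals $\frac12$ where $\chi=1$ and is negative where $\chi=0$. Near each $z_j$, the map $\Pi$ is therefore affine with linear part $\chi$.

Let $He=\lambda e$ with $\|e\|=1$, and perturb the target to $g_\chi+s(S^*)^{-1}e$. For small $s>0$, the optimal control is $u_\chi+sx_\chi$, where

$$x_\chi=(\gamma+\chi H\chi)^{-1}\chi e .$$

Run the method on this target from $u_0=u_\chi$. Each projection multiplies the perturbation by $\chi$. For small $s$ the output is thus $u_\chi+sP(\chi)$, where $P$ is a fixed vector polynomial of degree at most $K$ in the entries of $\chi$. By the definition of $e_K$, or by consistency if $x_\chi=0$,

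$$\|P(\chi)-x_\chi\|\le e_K\|x_\chi\|. \tag{5.3}$$

Now let the diagonal entries of $\chi$ be independent, each equal to one with probability $t\in(0,1]$. From

$$(\gamma+\chi H\chi)\chi e=(\gamma+t\lambda)\chi e+\chi H(\chi-t)e$$

we obtain

$$(\gamma+t\lambda)x_\chi=\chi e-r_\chi,\qquad r_\chi=(\gamma+\chi H\chi)^{-1}\chi S^*\,S(\chi-t)e .$$

The singular value decomposition of $S\chi$ gives $\|(\gamma+\chi H\chi)^{-1}\chi S^*\|\le1/(2\sqrt\gamma)$. Write $e=\sum_ie^{(i)}$, where $e^{(i)}$ is supported at the $i$th grid point. By independence and Lemma 2.1,

$$\mathbb E\|r_\chi\|^2\le\frac{t(1-t)}{4\gamma}\sum_i\|Se^{(i)}\|^2\le t\,\epsilon_\tau^2,\qquad\mathbb E\|\chi e\|^2=t .$$

Multiplying (5.3) by $\gamma+t\lambda$ yields

$$\|(\gamma+t\lambda)P(\chi)-\chi e\|\le e_K\|\chi e\|+(1+e_K)\|r_\chi\|. \tag{5.4}$$

The function $\pi(t)=\mathbb E\langle\chi e,P(\chi)\rangle$ is a polynomial of degree at most $K+1$, and $\pi(0)=0$. Pair the vector on the left of (5.4) with $\chi e$ and take expectations. The Cauchy–Schwarz inequality gives

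$$|(\gamma+t\lambda)\pi(t)-t|\le t\,\big(e_K+(1+e_K)\epsilon_\tau\big).$$

Hence the polynomial $1-(\gamma+t\lambda)\pi(t)/t$ is bounded on $[0,1]$ by $e_K+(1+e_K)\epsilon_\tau$. It has degree at most $K+1$ and equals one at $t=-\gamma/\lambda$. The extremal property of the Chebyshev polynomial $T_{K+1}$ now gives

$$e_K+(1+e_K)\epsilon_\tau\ge\frac1{T_{K+1}(1+2\gamma/\lambda)}\ge\varrho^{K+1}.$$

This is the first bound. The second follows from $\varrho^{K+1}\le3\varepsilon$ and

$$\log(1/\varrho)=2\operatorname{arsinh}\sqrt{\gamma/\lambda}\le2\sqrt{\gamma/\lambda}.$$

(2) We recall the argument of [9]. The point $z^*=u^*+\nu^{-1}(p^*-\gamma u^*)$ is a fixed point of (5.2), and $\Pi z^*=u^*$. With the nonexpansive map $\mathcal R=2\Pi-I$,

$$z_{j+1}-z^*=(\nu-\gamma-H)(\nu+\gamma+H)^{-1}(\mathcal Rz_j-\mathcal Rz^*).$$

The spectrum of $H$ lies in $[0,\lambda]$, so the matrix on the right has norm at most $\varrho$. Finally,

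$$\|z_1-z^*\|=\|(I-\nu^{-1}(H+\gamma))(u_0-u^*)\|\le\sqrt{1+\lambda/\gamma}\,\|u_0-u^*\|,$$

and $\|u_K-u^*\|\le\|z_K-z^*\|$. ∎

*Remark* 5.1. Theorem 5.1 is a worst-case result and does not conflict with the experiments in [23]. With the Jacobian chosen there, eliminating the state gives the error recursion

$$p^{j+1}-p^*=(I+H)^{-1}H\,(I-\gamma^{-1}D_j)(p^j-p^*),$$

where $D_j$ is the diagonal matrix of difference quotients of $\Pi$. If a bound is strictly active at every grid point, then $D_j=0$ near the solution, and the convergence factor is $\lambda/(1+\lambda)$ for every $\gamma$. The exact solution of Example 4 in [23] is of this kind. If no bound is active, then $D_j=I$ near the solution, and the solution is an unstable fixed point whenever $\gamma<\lambda/(1+2\lambda)$.

## 6. Conclusions.

In two or more space dimensions, constant bounds on a distributed control allow the constant-coefficient wave equation to encode linear programs in smooth data. Unless EXP = PSPACE, this excludes solvers whose parallel time, or number of Newton steps, is polylogarithmic in the input size, $1/\gamma$, and the inverse tolerance. For consistent splitting iterations with data-independent linear steps, the obstruction is unconditional and holds in every dimension. As $\tau\to0$, their best convergence factor is $\varrho$, and it is attained by the Jacobian with regularization parameter $\gamma+\sqrt{\gamma(\gamma+\lambda)}$.

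These are worst-case statements, and we report no numerical experiments. The exponents in Theorem 3.1 are large, so that theorem limits what can be proved for all data and does not predict behavior on practical meshes. Robust convergence theorems for (1.1) will have to use additional structure, such as assumptions on the active set. The encoding needs three characteristic directions, and we do not know whether Theorem 4.1 holds for $d=1$.
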